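\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Poincar\'e Constant of a Training Set:\\
Sharp Thresholds and the Role of Instance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local convergence rate of a GAN in the functional space is set by the
Poincar\'e constant of its target. In practice the target is a finite sample,
which has to be smoothed with noise to make this constant positive. We ask how
many samples it takes for the smoothed sample to inherit the Poincar\'e
inequality of the data distribution. If a vanishing fraction of the sample may
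be discarded, there is a sharp threshold at $e^{I}$ samples, where $I$ is the
mutual information between a data point and its noisy version. This holds for
every distribution with a Poincar\'e inequality, with constants independent of
the dimension. Discarding points is essential. Without it, standard normal data
with unit noise need about $4.88^d$ samples instead of $1.41^d$, and if one
coordinate is exponential then no sample size suffices. Thus instance selection
can improve the local convergence rate by a factor exponential in the dimension.
\end{abstract}

\section{Introduction}
The training of Generative Adversarial Networks (GANs) is sensitive to the
preparation of the dataset. One successful technique is \emph{instance
selection} \citep{devries}, which deletes the samples of lowest likelihood under
a Gaussian model. \citet{khrulkov} proposed an explanation. They showed that
linearized GAN training in the functional space converges at a rate governed by
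the Poincar\'e constant $\xi_{\min}$ of the target, that is, the spectral gap of
its weighted Laplacian. They then observed that a neural estimate of
$\xi_{\min}$ on CIFAR-10 tends to grow under instance selection. Their theory
needs a positive density, which they suggest obtaining by adding Gaussian noise
to the sample. The relevant constant is therefore that of a random Gaussian
mixture with one component per training point. When is it comparable to the
constant of the data distribution, and how much can deleting points change it?

Earlier work covers other regimes or weaker properties. Any measure supported in
a ball of radius $r$ has Poincar\'e constant at least $e^{-4r^2}$ after
smoothing with unit noise \citep{bardet}; see also \citet{ccn}. In high
dimension this bound is exponentially small. The estimation of the population
spectrum is studied by \citet{pillaud}, \citet{trillos} and \citet{chaubet}, and
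\citet{divol} shows that empirical measures inherit coarse doubling and
Poincar\'e conditions once every small ball contains many samples. These results
are suited to a fixed dimension. In high dimension, the mutual information $I$
is the classical threshold for decoding a random code \citep{shannon} and for
\emph{soft covering}, that is, closeness of the smoothed sample to the smoothed
population in total variation \citep{wyner,hanverdu}. Related transitions occur
in kernel density estimation \citep{birolimezard} and in memorization by
diffusion models \citep{biroli,merger}. For associative memories,
\citet{lucibello} distinguish the retrieval of typical patterns from that of all
patterns. Closeness in total variation, however, gives no lower bound on a
Poincar\'e constant, which can be destroyed by one component out of
exponentially many.

Our main tool is a way of deleting all such components without creating new
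bottlenecks. The probability of keeping a point is obtained from a
Ginzburg--Landau type energy, whose Euler--Lagrange equation both preserves the
spectral gap and suppresses the points that would become isolated. The result is
in the spirit of the well-connected cores of sparse random graphs \citep{coja}
and of expander pruning \citep{saranurak}. Our contributions are the following.
\begin{itemize}
\item For any data distribution with Poincar\'e constant $\xi>0$ we locate the
threshold at $\log N=I\pm O(\sqrt I\log I)$. Above it, deleting $o(N)$ of the $N$
points gives a Poincar\'e constant of at least $\xi/(1+\xi)-o(1)$, which matches
the sharp bound for the smoothed population. Below it, every selection of a
fixed fraction of the points has a vanishing constant
(Theorem~\ref{thm:main}).
\item For normal data we find the exact, strictly larger threshold of the
unselected sample, and show that truncation by likelihood attains the optimal one
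(Theorem~\ref{thm:gauss}).
\item We give a log-concave distribution with identity covariance whose
unselected sample has an exponentially small Poincar\'e constant for every
$N\ge2$ (Theorem~\ref{thm:exp}).
\end{itemize}

\section{The smoothed training set}
For a probability measure $\nu$ on $\R^d$ we define the Poincar\'e constant
\[
\xi(\nu)=\inf_f\frac{\int|\nabla f|^2d\nu}{\Var_\nu f},
\]
where $f$ ranges over bounded $C^1$ functions with bounded gradient and positive
variance. This is the quantity $\xi_{\min}$ of \citet{khrulkov}, so larger values
mean better connectivity.

Let $X_1,\dots,X_N$ be independent samples from a measure $\mu$. We write
$\varphi_x$ both for the law $\mathcal N(x,\mathrm{Id})$ and for its density. A
\emph{selection} is a nonempty set $T\subset\{1,\dots,N\}$, and
\[
\hat\mu_T=\frac1{|T|}\sum_{i\in T}\varphi_{X_i},\qquad
\hat\mu=\hat\mu_{\{1,\dots,N\}}.
\]
Other noise levels reduce to this one by scaling. Recall that $\xi(\varphi_x)=1$.
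Linear test functions give
\begin{equation}\label{eq:linear}
\xi(\hat\mu_T)\le d/\operatorname{tr}\operatorname{Cov}(\hat\mu_T)\le1.
\end{equation}

In the linearized GAN of \citet{khrulkov}, each nonzero eigenvalue $\xi_k$ of the
negative weighted Laplacian gives two modes $e^{\lambda t}$ with
$\lambda^2+(\alpha+\gamma\xi_k)\lambda+\beta^2\xi_k=0$. Here $\alpha,\beta$ come
from the loss and $\gamma$ is the gradient penalty. The roots have product
$\beta^2\xi_k$, so the decay rate is at most $|\beta|\sqrt{\xi_{\min}}$. This is
attained at $\alpha=|\beta|\sqrt{\xi_{\min}}$, $\gamma=|\beta|/\sqrt{\xi_{\min}}$.
Hence $|\beta|\,\xi(\hat\mu_T)^{1/2}$ is the best local rate on the selection $T$.

\paragraph{Information density.}
Let $X\sim\mu$ and $Z\sim\varphi_0$ be independent, and let $\rho$ be the density
of $Y=X+Z$. Put
\[
\imath(x,y)=\log\frac{\varphi_x(y)}{\rho(y)},\qquad
S(x)=\E\imath(x,x+Z),\qquad I=\E S(X).
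\]
Then $I$ is the mutual information between $X$ and $Y$. Up to an additive
constant, $S(x)$ is the negative log-likelihood of $x$ averaged over the noise.
The conditional law of $X$ given $Y=y$ is $\mu_y(dx)=e^{\imath(x,y)}\mu(dx)$.

\paragraph{Technical assumptions.}
We assume only that $\xi=\xi(\mu)\ge\xi_0>0$; in particular $\mu$ may be singular.
We translate $\mu$ so that $\E X=0$, and put $R^2=\E|X|^2$. Unless stated
otherwise, $c,C,K$ are positive constants that depend only on $\xi_0$, and $c,C$
may change from line to line.

The first lemma is known; see \citet{ccsw} and \citet[Section 1.1]{klartag}. We
include a short proof.

\begin{lemma}\label{lem:pop}
We have $\Var\E[f(Y)\mid X]\le\frac1{1+\xi}\Var f(Y)$ for all $f\in L^2(\rho)$.
Moreover,
\[
\xi(\rho)\ge\frac{\xi}{1+\xi},\qquad \frac{\xi}{1+\xi}R^2\le 2I\le R^2 .
\]
\end{lemma}
\begin{proof}
By density we may take $f$ bounded. The function $g(x)=\E f(x+Z)$ has gradient
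$\E[Zf(x+Z)]$, so $|\nabla g(x)|^2\le\Var_{\varphi_x}f$ by Bessel's inequality.
Therefore
\[
\xi\Var g(X)\le\E\Var_{\varphi_X}f=\Var f(Y)-\Var g(X),
\]
which is the first claim. For smooth $f$ the middle term is at most
$\E|\nabla f(Y)|^2$, and this gives the second.

Next, $I\le\E\mathrm{KL}(\varphi_X\|\varphi_0)=R^2/2$. By duality, the first claim
also holds with $X$ and $Y$ exchanged, so $\E|\E[X\mid Y]|^2\le R^2/(1+\xi)$. The
formula of \citet{guo} states that
$2I=\int_0^1\E|X-\E[X\mid\sqrt sX+Z]|^2ds$. The integrand is nonincreasing, so
$2I\ge R^2-R^2/(1+\xi)$.
\end{proof}

The bound on $\xi(\rho)$ is an equality for normal $\mu$, and it is the benchmark
that we want the training set to reach. With $A=\log(\rho/\varphi_0)$ we can write
\begin{equation}\label{eq:split}
\imath(x,y)=\tfrac12|x|^2+\langle x,y-x\rangle-A(y),\qquad
I=\tfrac12R^2-\E A(Y).
\end{equation}

\begin{lemma}\label{lem:conc}
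For $u\ge0$, each of the following events has probability at most $Ce^{-cu}$:
\[
|X|>R+u,\qquad |A(Y)-\E A(Y)|>u(R+u),\qquad |S(X)-I|>u(R+u).
\]
\end{lemma}
\begin{proof}
A Poincar\'e inequality for $\nu$ implies, for $q\ge2$ and a universal $C_0$, that
\[
\|F-\E_\nu F\|_{L^q(\nu)}\le C_0\,q\,\xi(\nu)^{-1/2}\|\nabla F\|_{L^q(\nu)}
\]
\citep[Proposition 2.5]{milman}. We apply this to $\mu$ and $\rho$. For $F=|x|$ it
gives $\||X|-\E|X|\|_q\le Cq$, hence $\|X\|_q\le R+Cq$. The gradients
$\nabla A(Y)=\E[X\mid Y]$ and $\nabla S(X)=X-\E[\nabla A(Y)\mid X]$ have $L^q$
norms at most $2\|X\|_q$. So the centered $L^q$ norms of $A(Y)$ and $S(X)$ are at
most $Cq(R+q)$. For large $u$, apply Markov's inequality with $q=cu$.
\end{proof}

\section{Isolated samples}
We begin with upper bounds, which hold for every $\mu$. Let
$p_i=\varphi_{X_i}/\sum_{k=1}^N\varphi_{X_k}$ and
\[
\omega_{ij}=\omega_{ji}=\int p_j\,d\varphi_{X_i},\qquad
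\Omega_i=\sum_{j\ne i}\bigl(1+|X_i-X_j|^2\bigr)\omega_{ij}.
\]
The number $\Omega_i$ measures the overlap of the $i$th component with the
others. Since
$\omega_{ij}\le\int\sqrt{\varphi_{X_i}\varphi_{X_j}}=e^{-|X_i-X_j|^2/8}$, we have
\begin{equation}\label{eq:pair}
\bigl(1+|X_i-X_j|^2\bigr)\omega_{ij}\le27e^{-|X_i-X_j|^2/9}.
\end{equation}

\begin{lemma}\label{lem:iso}
If $i\in T$ and $|T|\ge2$, then $\xi(\hat\mu_T)\le8\Omega_i$.
\end{lemma}
\begin{proof}
By \eqref{eq:linear} we may assume that $\Omega_i\le1/4$. We use the test function
$p_i$. Its gradient is $p_i\sum_jp_j(X_i-X_j)$, so
$|\nabla p_i|^2\le p_i\sum_jp_j|X_i-X_j|^2$. Integrating against
$\sum_k\varphi_{X_k}\ge|T|\hat\mu_T$ gives
$|T|\int|\nabla p_i|^2d\hat\mu_T\le\Omega_i$. The mean of $p_i$ is at least $3/4$
under $\varphi_{X_i}$ and at most $1/4$ under any other component. Hence
$|T|\Var_{\hat\mu_T}p_i\ge1/8$.
\end{proof}

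A sample is isolated as soon as $S$ exceeds $\log N$ there by a margin.

\begin{theorem}\label{thm:iso}
Let $N\ge2$, $s>0$ and $\ell=\log N+s$. If $S(x)\ge\ell$, then
\[
\E[\Omega_i\mid X_i=x]\le\Delta:=28(1+\ell)\exp\Bigl(-\frac{s^2}{18\ell}\Bigr).
\]
In particular, the expected number of indices with $S(X_i)\ge\ell$ and
$\Omega_i>\sqrt\Delta$ is at most $N\mu(S\ge\ell)\sqrt\Delta$.
\end{theorem}
\begin{proof}
Put $r^2=9\ell$ and $J=\{j\ne i:|X_j-x|\le r\}$. By \eqref{eq:pair}, the indices
outside $J$ contribute at most $27Ne^{-\ell}=27e^{-s}$ to $\Omega_i$. If the ball
of radius $r$ around $x$ has measure zero, we are done. Otherwise define
\[
U(z)=\log\int_{|x'-x|\le r}e^{\langle x'-x,z\rangle-|x'-x|^2/2}\,d\mu(x').
\]
This function is $r$-Lipschitz, and $U(z)\le-\imath(x,x+z)$, so $\E U(Z)\le-\ell$.
We have $\sum_{J}p_j\le\min(1,\sum_J\varphi_{X_j}/\varphi_x)$. For
$0\le\lambda\le1$, Jensen's inequality and Gaussian concentration give
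\[
\E\Bigl[\sum_{j\in J}\omega_{ij}\Bigm|X_i=x\Bigr]\le\E\min\bigl(1,Ne^{U(Z)}\bigr)
\le N^\lambda\E e^{\lambda U(Z)}\le e^{-\lambda s+\lambda^2r^2/2}.
\]
Take $\lambda=s/r^2$, multiply by $1+r^2$, and add the two contributions. The last
statement is Markov's inequality.
\end{proof}

\section{Covered samples}
Given $x$, draw $Y\sim\varphi_x$ and then $X'\sim\mu_Y$. We say that $x$ is
\emph{$(L,\eps)$-covered} for $\mu$ if
\[
\Prob\bigl(\max\{\imath(x,Y),\imath(X',Y)\}>\log L\bigr)\le\eps^3.
\]
The next theorem is a spectral form of soft covering. It uses the standard
truncation of the information density \citep{hanverdu} and the following
inequality of \citet[Lemma 1 and the remark after it]{oliveira}. If
$V_1,\dots,V_N$ are i.i.d.\ vectors in a separable Hilbert space,
$\|V_1\|^2\le L$, and $\Sigma=\E V_1\otimes V_1$ has norm at most $1$, then
\begin{equation}\label{eq:oliveira}
\Prob\Bigl(\Bigl\|\frac1N\sum_iV_i\otimes V_i-\Sigma\Bigr\|\ge\eps\Bigr)
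\le4N^2\exp\Bigl(-\frac{N\eps^2}{16L+8L\eps}\Bigr).
\end{equation}

\begin{theorem}\label{thm:cover}
Let $0<\eps\le1/10$, $L\ge1$ and $N\ge1/\eps$. Let $\mathcal U$ be the set of
points that are not $(L,\eps)$-covered. With probability at least
$1-N\mu(\mathcal U)-5N^3e^{-N\eps^2/(17L)}$,
\[
\xi(\hat\mu)\ge\frac{\xi}{1+\xi}-16\eps.
\]
\end{theorem}
\begin{proof}
Write $k_x=\varphi_x/\rho$ and $r^2=1/(1+\xi)$. With probability at least
$1-N\mu(\mathcal U)$ all the samples are covered. We intersect this event with two
others.

\emph{Step 1: a lower bound on the density.}
Let $G=\{y:\frac1N\sum_jk_{X_j}(y)\ge1-3\eps\}$ and
$b(y)=\mu_y\{x':k_{x'}(y)>L\}$. Fix $i$ and a point $y$ with $b(y)\le\eps$. The
variables $k_{X_j}(y)\one\{k_{X_j}(y)\le L\}$, $j\ne i$, are independent, lie in
$[0,L]$, and have mean $1-b(y)$. Their sum has mean at least $(1-\eps)^2N$. By the
Chernoff bound, it is below $(1-3\eps)N$ with probability at most
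$e^{-N\eps^2/(3L)}$. The sum is independent of $X_i$, so
\[
\E\varphi_{X_i}\bigl(G^c\cap\{b\le\eps\}\bigr)\le e^{-N\eps^2/(3L)}.
\]
By Markov's inequality and a union bound, all $N$ of these masses are at most
$\eps^2$, except with probability $N^3e^{-N\eps^2/(3L)}$. A covered point $x$ also
satisfies $\varphi_x(b>\eps)\le\eps^2$ and $\varphi_x(k_x>L)\le\eps^2$. Hence
\begin{equation}\label{eq:exceptional}
\varphi_{X_i}(E_i)\le3\eps^2\quad\text{for all }i,\qquad
E_i=G^c\cup\{k_{X_i}>L\}.
\end{equation}

\emph{Step 2: an operator bound.}
Let $\tilde k_x=k_x\one\{k_x\le L\}$ if $x$ is covered, and $\tilde k_x=0$
otherwise. In $L^2(\rho)$ we have $\|\tilde k_x\|_\rho^2\le L$ and
$\E\langle\tilde k_X,g\rangle_\rho^2\le\|g\|_\rho^2$ for all $g$. By
Cauchy--Schwarz,
\[
|\langle\tilde k_x,g\rangle_\rho|\le\Bigl|\int g\,d\varphi_x\Bigr|
+\eps\Bigl(\int g^2d\varphi_x\Bigr)^{1/2}.
\]
If $\int g\,d\rho=0$, Lemma~\ref{lem:pop} therefore gives
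$\E\langle\tilde k_X,g\rangle_\rho^2\le(r+\eps)^2\|g\|_\rho^2$. By
\eqref{eq:oliveira}, except with probability $4N^2e^{-N\eps^2/(17L)}$,
\begin{equation}\label{eq:operator}
\frac1N\sum_i\langle\tilde k_{X_i},g\rangle_\rho^2\le(r^2+4\eps)\|g\|_\rho^2
\quad\text{for all $g$ with }\int g\,d\rho=0.
\end{equation}

\emph{Step 3: the Poincar\'e inequality.}
Take a test function $f$. Since $\rho(G)>0$, we may subtract a constant from $f$ so
that $g=f\one_G$ has mean zero under $\rho$. Write $\|f\|$ for the norm in
$L^2(\hat\mu)$. The definition of $G$ gives $\|g\|_\rho^2\le\|f\|^2/(1-3\eps)$.
The means of $f$ over the components are
\[
m_i=\int f\,d\varphi_{X_i}
=\langle\tilde k_{X_i},g\rangle_\rho+\int_{E_i}f\,d\varphi_{X_i}.
\]
We bound the first term by \eqref{eq:operator}, and the second by
\eqref{eq:exceptional} and Cauchy--Schwarz. This gives
\[
\frac1N\sum_im_i^2\le
\Bigl(\sqrt{\tfrac{r^2+4\eps}{1-3\eps}}+\sqrt3\,\eps\Bigr)^2\|f\|^2
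\le(r^2+16\eps)\|f\|^2 .
\]
The Gaussian Poincar\'e inequality in each component now yields
\[
\int|\nabla f|^2d\hat\mu\ge\|f\|^2-\frac1N\sum_im_i^2\ge(1-r^2-16\eps)\|f\|^2.
\]
Since $\|f\|^2\ge\Var_{\hat\mu}f$, the theorem follows.
\end{proof}

\section{Construction of the selection rule}
When $\log N$ is slightly above $I$, most points are covered, but
Theorem~\ref{thm:cover} needs all the samples to be covered. Suppose that we keep
a sample $x$ with probability $w(x)$. The retained samples have law $\nu=w\mu/m$,
where $m=\int w\,d\mu$. Put $\bar w(y)=\int w\,d\mu_y$. The smoothed density of
$\nu$ is $\bar w\rho/m$, so its information density and conditional laws satisfy
\begin{equation}\label{eq:reweight}
\imath_\nu(x,y)\le\imath(x,y)-\log\bar w(y),\qquad \nu_y\le\mu_y/\bar w(y).
\end{equation}
There are two difficulties. Reweighting may destroy the Poincar\'e inequality. It
also creates regions where $\bar w$ is small, and the points that feed these
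regions must be deleted in turn. The next theorem resolves both. The functions
$W_0$ and $\theta$ describe what we wish to avoid, and the set $B$ depends on the
weight being constructed.

\begin{theorem}\label{thm:weight}
Suppose that $\mu$ has a continuous positive density. Let $W_0:\R^d\to[0,1]$ be
$1$-Lipschitz, and let $\theta\ge0$ be bounded and measurable. Let
$\eps,\delta\in(0,1]$, $a\ge1$ and $\Lambda=12a^2/\delta$. There is a function
$w:\R^d\to[0,1]$ such that
\begin{equation}\label{eq:mass}
(1-m)^2\le\frac{2\Lambda}{\eps}\bigl(\E W_0(X)+\E\theta(Y)\bigr)
\end{equation}
and, if $m>0$,
\[
\xi(\nu)\ge\xi-\eps,\qquad \nu(W>\delta)\le e^{-a\delta},
\]
where $B=\{\bar w\le\theta\}$ and $W(x)=W_0(x)+\varphi_x(B)$.
\end{theorem}
\begin{proof}
On bounded functions $g\in H^1(\mu)$ consider the energy
\[
\mathcal E(g)=\int\Bigl(|\nabla g|^2+\frac\eps2(1-g^2)^2+\Lambda W_0g^2\Bigr)d\mu
+\Lambda\E\min\bigl\{\E[g(X)^2\mid Y],\,\theta(Y)\bigr\}.
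\]
Replacing $g$ by $\min(|g|,1)$ does not increase any term, so there is a
minimizing sequence with values in $[0,1]$. It is bounded in $H^1(\mu)$. By
Rellich's theorem on balls, a subsequence converges weakly and almost everywhere
to some $h$. The gradient term is weakly lower semicontinuous, and the other terms
converge by dominated convergence. Thus $h$ is a minimizer. We set $w=h^2$. Then
$\frac\eps2(1-m)^2\le\mathcal E(h)\le\mathcal E(1)$, which gives \eqref{eq:mass}.

For every $g$,
\[
\E\min\bigl\{\E[g(X)^2\mid Y],\theta(Y)\bigr\}
\le\int g(x)^2\varphi_x(B)\,d\mu(x)+\E[\theta(Y)\one_{B^c}(Y)],
\]
with equality at $g=h$. Hence, with $B$ held fixed, $h$ also minimizes
$\int(|\nabla g|^2+\frac\eps2(1-g^2)^2+\Lambda Wg^2)\,d\mu$. For all bounded
$\zeta\in H^1(\mu)$ it follows that
\[
\int\Bigl(\langle\nabla h,\nabla\zeta\rangle
+\bigl(\Lambda W-\eps(1-h^2)\bigr)h\zeta\Bigr)d\mu=0.
\]
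We now apply the ground state transform. Take $\zeta=hf^2$ with $f$ bounded and
Lipschitz. Since
$|\nabla(hf)|^2=h^2|\nabla f|^2+\langle\nabla h,\nabla(hf^2)\rangle$, we obtain
\begin{equation}\label{eq:ground}
\int|\nabla f|^2h^2d\mu\ge\int|\nabla(hf)|^2d\mu+\int(\Lambda W-\eps)f^2h^2d\mu .
\end{equation}

Subtract a constant from $f$ so that $\int hf\,d\mu=0$. The Poincar\'e inequality
for $\mu$ extends to $hf$ by cutoff and mollification, so the right side of
\eqref{eq:ground} is at least $(\xi-\eps)\int f^2h^2d\mu$. This proves
$\xi(\nu)\ge\xi-\eps$.

For the last bound we use an exponential weight, as in \citet{agmon}. The function
$W$ is bounded and $2$-Lipschitz, so $f=\exp(a(W-\delta/2)_+)$ satisfies
$|\nabla f|^2\le4a^2f^2\one\{W>\delta/2\}$ almost everywhere. Dropping the first
term on the right of \eqref{eq:ground} gives
\[
\int_{W>\delta/2}(\Lambda W-\eps-4a^2)f^2d\nu\le\eps\le1.
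\]
On this domain the bracket is at least $2a^2-1\ge1$. Since $f^2\ge e^{a\delta}$ on
$\{W>\delta\}$, the claim follows.
\end{proof}

\section{The threshold}
The three preceding theorems combine to give our main result.

\begin{theorem}\label{thm:main}
For every $\xi_0>0$ there are $c,K>0$ with the following property. Let $\mu$ be a
probability measure on any $\R^d$ with $\xi=\xi(\mu)\ge\xi_0$ and $I\ge2$. Let
$N\ge2$ and $K\log I\le t\le\sqrt I$.
\begin{itemize}
\item[(a)] If $\log N\le I-t\sqrt I$, then with probability at least $1-e^{-ct}$
every selection $T$ with $|T|\ge\max(2,e^{-ct}N)$ satisfies
\[
\xi(\hat\mu_T)\le e^{-ct^2}.
\]
\item[(b)] If $\log N\ge I+t\sqrt I$, then with probability at least $1-e^{-ct}$
some selection $T$ with $|T|\ge(1-e^{-ct})N$ satisfies
\[
\xi(\hat\mu_T)\ge\frac{\xi}{1+\xi}-e^{-ct}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pop}, $\sqrt I\le R\le C\sqrt I$.

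(a) Apply Theorem~\ref{thm:iso} with $s=t\sqrt I/2$. Then $\ell\le I-s$, so
$\Delta\le28(1+I)e^{-t^2/72}\le e^{-t^2/100}$ for large $K$.
Lemma~\ref{lem:conc} gives $\mu(S<\ell)\le Ce^{-ct}$. The expected fraction of
indices with $\Omega_i>\sqrt\Delta$ is therefore at most $Ce^{-ct}$. After
decreasing $c$, Markov's inequality shows that this fraction is below $e^{-ct}$
with probability at least $1-e^{-ct}$. Every $T$ as in the statement then contains
an index with $\Omega_i\le\sqrt\Delta$, and Lemma~\ref{lem:iso} applies.

(b) Assume first that $\mu$ has a continuous positive density.

\emph{Step 1: parameters.} Define $u>0$ by $\log N=I+4u(R+u)$. Then
$u\ge ct\ge cK\log I$ and $\log N\le C(R+u)^2$. Put
\[
\tau=I+3u(R+u),\qquad B_0=\{A<\E A(Y)-u(R+u)\}.
\]
By \eqref{eq:split},
\begin{equation}\label{eq:typical}
|x|\le R+u,\quad\langle x,y-x\rangle\le u|x|,\quad y\notin B_0
\qquad\Longrightarrow\qquad\imath(x,y)\le\tau.
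\end{equation}
By Lemma~\ref{lem:conc} there is $c_1=c_1(\xi_0)\in(0,1]$ such that, for large $K$,
\[
\Prob(|X|>R+u-1)+e^{-u^2/2}+\Prob(Y\in B_0)\le p:=e^{-c_1u}.
\]
Let $b(y)=\mu_y\{x':\imath(x',y)>\tau\}$. By \eqref{eq:typical}, $\E b(Y)\le p$.
We apply Theorem~\ref{thm:weight} with
\begin{gather*}
\eps=p^{1/20},\qquad\delta=\eps^3/3,\qquad a=2\delta^{-1}\log N,\\
W_0(x)=\min\{1,(|x|-R-u+1)_+\},\qquad\theta=\one_{B_0}+p+b/\delta.
\end{gather*}
Since $\E W_0(X)+\E\theta(Y)\le4p/\delta$, the bound \eqref{eq:mass} gives
$(1-m)^2\le C\eps^7\log^2N$. For large $K$ we have $C\eps\log^2N\le1$ and
$\eps\le\min(1/10,\xi_0/2)$. Hence
\[
m\ge1-\eps^3,\qquad\xi(\nu)\ge\xi-\eps,\qquad\nu(W>\delta)\le N^{-2}.
\]

\emph{Step 2: the retained points are covered.} Let $L=e^\tau/p$. We claim that
every $x$ with $W(x)\le\delta$ is $(L,\eps)$-covered for $\nu$. Such a point has
$|x|\le R+u$ and $\varphi_x(B)\le\delta$. If $y\notin B$, then
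$1\ge\bar w(y)>\theta(y)$, so
\[
y\notin B_0,\qquad \bar w(y)>p,\qquad b(y)<\delta\,\bar w(y).
\]
By \eqref{eq:reweight}, $\imath_\nu(\cdot,y)\le\log L$ wherever
$\imath(\cdot,y)\le\tau$, and $\nu_y\{\imath(\cdot,y)>\tau\}\le\delta$. By
\eqref{eq:typical}, $\imath(x,y)\le\tau$ unless $\langle x,y-x\rangle>u|x|$, an
event of $\varphi_x$-probability at most $p$. The total failure probability is at
most $2\delta+p\le\eps^3$, as claimed.

\emph{Step 3: sampling.} Put each $i$ in $T$ independently with probability
$w(X_i)$. By Markov's inequality, $n=|T|\ge(1-\eps)N$ except with probability
$\eps^2$. Given $T$, the retained points are i.i.d.\ with law $\nu$. For large $K$,
\[
n\eps^2/L\ge\tfrac12\eps^{22}e^{u(R+u)}\ge e^{u(R+u)/2}.
\]
Theorem~\ref{thm:cover}, applied to $n$ samples from $\nu$, gives
$\xi(\hat\mu_T)\ge\frac{\xi}{1+\xi}-17\eps$ except with probability
\[
N^{-1}+5N^3\exp\bigl(-e^{u(R+u)/2}/17\bigr)\le e^{-u}.
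\]
Since $\eps=e^{-c_1u/20}$ and $u\ge ct$, this proves (b) in the present case.

\emph{Step 4: general $\mu$.} Let $\mu^\eta=\mu*\mathcal N(0,\eta^2\mathrm{Id})$.
Lemma~\ref{lem:pop} and scaling give $\xi(\mu^\eta)\ge\xi/(1+\eta^2\xi)$, and the
mutual information for $\mu^\eta$ lies between $I$ and
$I+\frac d2\log(1+\eta^2)$. For small $\eta$ the case already proved applies to
$\mu^\eta$, with $\xi_0/2$ and $t/2$ in place of $\xi_0$ and $t$. The number
$\xi(\hat\mu_T)$ is an infimum of continuous functions of the sample, so the event
in (b) is a closed subset of $(\R^d)^N$. Letting $\eta\to0$ and using the
portmanteau theorem proves (b), after adjusting $c$ and $K$.
\end{proof}

\paragraph{Discussion.}
Fix $\psi,\eta\in(0,1)$ and let $I\to\infty$. Consider the rule that maximizes
$\xi(\hat\mu_T)$ subject to $|T|\ge(1-\psi)N$. It uses only the data, and it is the
analogue for selection of the criterion that \citet{khrulkov} propose for
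augmentation. With $e^{(1-\eta)I}$ samples its value is $e^{-\Omega(I)}$, while with
$e^{(1+\eta)I}$ samples it reaches the population bound of Lemma~\ref{lem:pop}. The
ambient dimension plays no role. The size of the problem is measured by $I$, which
is comparable to the total variance $R^2$.

\section{Effects of common practices on the threshold}
It remains to see whether selection is needed, and whether the simple rule used in
practice can be enough.

\paragraph{Instance selection for the normal distribution.}
Let $\mu=\mathcal N(0,v\,\mathrm{Id})$, so that $\xi(\rho)=1/(1+v)$. Let $T_\psi$
consist of the $\lfloor(1-\psi)N\rfloor$ samples of smallest norm. This is the rule
of \citet{devries} with the Gaussian model taken to be $\mu$. Put $\chi=v/(1+v)$ and
\[
\kappa_1=\tfrac12\log(1+v),\qquad j(z)=\kappa_1+\tfrac\chi2(z-1),\qquad
J(z)=\tfrac12(z-1-\log z).
\]
The function $J-j$ is convex, negative at $1$, and tends to $+\infty$. It therefore
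has a unique zero $z_*>1$. We put $\kappa_2=j(z_*)>\kappa_1$.

\begin{theorem}\label{thm:gauss}
Fix $v,\kappa>0$ and $\psi\in(0,1)$. Let $N=\lceil e^{\kappa d}\rceil$ and
$d\to\infty$.
\begin{itemize}
\item[(a)] If $\kappa<\kappa_2$, then $\xi(\hat\mu)\le e^{-cd}$ with probability
tending to one, for some $c=c(v,\kappa)>0$. If $\kappa>\kappa_2$, then
$\xi(\hat\mu)\to1/(1+v)$ in probability.
\item[(b)] The same statements hold for $\xi(\hat\mu_{T_\psi})$ with $\kappa_1$ in
place of $\kappa_2$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $I=\kappa_1d$, $\mu_y=\mathcal N(\chi y,\chi\,\mathrm{Id})$, and
\[
\imath(x,y)=\kappa_1d+\frac{|y|^2}{2(1+v)}-\frac{|y-x|^2}{2}.
\]
Let $|x|^2=zvd$, $Y\sim\varphi_x$ and $X'\sim\mu_Y$. A direct computation gives
\[
S(x)=\E\imath(x,Y)=j(z)\,d,\qquad
\E\imath(X',Y)=\bigl(\kappa_1+\tfrac{\chi^2}{2}(z-1)\bigr)d.
\]
Both variables have variance $O(d)$ when $z$ is bounded. Thus, for fixed
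$\bar z\ge1$ and $\kappa'>j(\bar z)$,
\begin{equation}\label{eq:gausscover}
\sup_{|x|^2\le\bar zvd}\Prob\bigl(\max\{\imath(x,Y),\imath(X',Y)\}>\kappa'd\bigr)\to0.
\end{equation}
By Cram\'er's theorem, $\mu(|x|^2\ge zvd)=e^{-d(J(z)+o(1))}$ for $z>1$.

(a) If $\kappa<\kappa_2$, choose $z>1$ with $J(z)<\kappa<j(z)$. Apply
Theorem~\ref{thm:iso} with $\ell=j(z)d$. Then $\Delta$ is exponentially small, and
$M=N\mu(S\ge\ell)\to\infty$. With probability tending to one, at least $M/2$ indices
have $S(X_i)\ge\ell$, and fewer than $M/2$ of these have $\Omega_i>\sqrt\Delta$.
Lemma~\ref{lem:iso} gives $\xi(\hat\mu)\le8\sqrt\Delta$.

If $\kappa>\kappa_2$, choose $\bar z>1$ and $\kappa'$ with
$j(\bar z)<\kappa'<\kappa<J(\bar z)$. Fix $\eps$ and take $L=e^{\kappa'd}$. By
\eqref{eq:gausscover}, for large $d$ all points with $|x|^2\le\bar zvd$ are covered,
so $N\mu(\mathcal U)\to0$. Theorem~\ref{thm:cover} gives
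$\xi(\hat\mu)\ge1/(1+v)-16\eps$ with probability tending to one.

(b) The case $\kappa<\kappa_1$ follows from Theorem~\ref{thm:main}(a). Let
$\kappa>\kappa_1$ and condition on the smallest norm $r$ of a discarded point. In
random order, the retained points are i.i.d.\ with law
$\nu=\mu(\,\cdot\mid|x|\le r)$. Restricting $\mathcal N(0,v\,\mathrm{Id})$ to a
convex set preserves the bound $\xi\ge1/v$ \citep{brascamp}, so $\xi(\nu)\ge1/v$.
Since $\mu(|x|\le r)\to1-\psi$ in probability, the central limit theorem lets us
assume that $|r^2-vd|\le K_1\sqrt d$. Here $K_1$, and below $K_2,K_3,c_0$, do not
depend on $d$.

Fix $\eps$ and choose $K_2$ so that, for all $|x|\le r$, the set
$H=\{|y|^2\le(1+v)d+K_2\sqrt d\}$ has $\varphi_x(H)\ge1-\eps^3/2$. For
$w=\one\{|x|\le r\}$ we have $\bar w(y)=\Prob(|\chi y+\sqrt\chi Z|\le r)$. As
$\chi^2(1+v)+\chi=v$, for a suitable $K_3$, all large $d$ and all $y\in H$,
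\[
\bar w(y)\ge\Prob\bigl(\langle y,Z\rangle\le0,\ |Z|^2\le d-K_3\sqrt d\bigr)\ge c_0>0.
\]
Choose $\bar z>1$ and $\kappa'$ with $j(\bar z)<\kappa'<\kappa$. By
\eqref{eq:reweight} and \eqref{eq:gausscover}, for large $d$ every point with
$|x|\le r$ is $(e^{\kappa'd}/c_0,\eps)$-covered for $\nu$.
Theorem~\ref{thm:cover} again gives the lower bound $1/(1+v)-16\eps$.

For the matching upper bounds, note that in both cases the $n$ retained points are
i.i.d.\ from a symmetric law with bounded density relative to $\mu$. Hence
$\E\bigl||X_i|^2-vd\bigr|=O(\sqrt d)$, and their average has expected squared norm
$O(d/n)$. The trace of the covariance of the mixture is therefore $(1+v+o(1))d$ in
probability, and \eqref{eq:linear} completes the proof.
\end{proof}

For $v=1$ the equation for $z_*$ is $z-1=2\log(2z)$. It gives $z_*\approx5.95$ and
$e^{\kappa_2}\approx4.88$, while $e^{\kappa_1}=\sqrt2$. For
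$\kappa_1<\kappa<\kappa_2$, deleting the least likely one percent of the sample
raises the best local GAN rate from $e^{-\Omega(d)}$ to its population value.

\paragraph{Choice of the noise level.}
Take $e^{\kappa d}$ standard normal samples, apply the selection $T_\psi$, and add
noise of variance $\sigma^2$. By scaling Theorem~\ref{thm:gauss}(b), the Poincar\'e
constant tends to $0$ if $\sigma^2<1/(e^{2\kappa}-1)$, and to $1/(1+\sigma^2)$ if
$\sigma^2>1/(e^{2\kappa}-1)$. The best strength of this augmentation is thus just
above the critical one, and the supremum of the limit is $1-e^{-2\kappa}$.

\paragraph{Collecting more data.}
For normal data a larger sample can replace instance selection. In general it
cannot. Let $\mu$ be the law of $(U-1,V)$, where $U$ is standard exponential and $V$
is an independent standard normal vector in $\R^{d-1}$. This measure is log-concave
with identity covariance, so $I\le\frac d2\log2$. It has $\xi(\mu)=1/4$, the constant
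of the exponential law. By Theorem~\ref{thm:main}, $2^{d/2+o(d)}$ samples give a
Poincar\'e constant of at least $1/5-o(1)$ after a vanishing fraction is deleted.

\begin{theorem}\label{thm:exp}
For this measure there is a universal constant $C$ such that, for all $d\ge2$,
\[
\sup_{N\ge2}\E\xi(\hat\mu)\le C\,(9/13)^{d/2}.
\]
\end{theorem}
\begin{proof}
Let $i$ be the index of the largest $U_i$. It is independent of the vectors $V_j$,
and $\E e^{-|V_1-V_2|^2/9}=(9/13)^{(d-1)/2}$. By Lemma~\ref{lem:iso} and
\eqref{eq:pair},
\[
\E\xi(\hat\mu)\le216\,(9/13)^{(d-1)/2}\sum_{k=1}^{N-1}\E e^{-g_k^2/9},
\]
where $g_k$ is the difference between the largest and the $(k+1)$st largest of the
$U_j$. By R\'enyi's representation of order statistics, $g_k$ has the law of
$\sum_{l=1}^k\eta_l/l$ with independent standard exponentials $\eta_l$. Hence
\[
\E e^{-2g_k}=\prod_{l=1}^k\frac{l}{l+2}=\frac2{(k+1)(k+2)}.
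\]
These numbers sum to $1$ over $k\ge1$, and $e^{-g^2/9}\le e^{9-2g}$ for all $g$.
\end{proof}

\section{Conclusion}
We determined when a smoothed training set inherits the Poincar\'e inequality of
the data. With instance selection the threshold for $\log N$ is the mutual
information. Without it the rarest samples decide, and the threshold can be much
larger or infinite. These statements concern the exact Poincar\'e constant; a neural
estimate is only an upper bound on it and may overlook an isolated sample. Two
questions remain open. Our general selection rule is not efficient, and we proved
that truncation by likelihood is optimal only for isotropic normal data. We also do
not know whether the bound $\xi/(1+\xi)$ in Theorem~\ref{thm:main} can always be
replaced by $\xi(\rho)$, which can be much larger for multimodal data.

\end{document}
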